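# Viscosity approximation started outside $\ell_2$: exact sets of starting points for banded problems and lower bounds for local methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Batra et al. proposed an inertial generalized viscosity method and tested it in $\ell_2$ from a constant sequence, which does not belong to $\ell_2$. We determine how far convergence extends to such starting points. For banded problems on which the method converges from $\ell_2$, we describe exactly the sequences from which it always converges coordinatewise to the same solution. If the weights are $a/n+O(n^{-2})$ and $c$ is the strong monotonicity constant of the viscosity term, a nonzero constant sequence has this property if and only if $ca>1/2$. For banded problems built from proximity operators and a scalar viscosity term, we obtain a second exact description, with threshold $1/4$. We then consider all methods that compute each coordinate from the data within distance $n$. For $M$ nonexpansive mappings of fixed bandwidth $b\ge2$ with a common fixed point in the unit cube, the best maximum-norm residual has order $1/n$ if $M=1$ and $\min\{1,(M/n)^{1/3}\}$ if $M\ge2$. For doubly indexed sequences and $M\ge2$, it does not tend to zero.

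**Keywords:** viscosity approximation; banded operator; split feasibility problem; common fixed point; local algorithm; lower bound

**Mathematics Subject Classification:** 47H09, 47H10, 47J25, 68W15

## 1. Introduction

For $k=1,2$, let $Q_k$ be a closed convex subset of a real Hilbert space $H_k$. Let $F_k$ be a monotone bifunction on $Q_k$, $g_k$ a monotone mapping and $\psi_k$ a convex function. Given a bounded linear operator $D:H_1\to H_2$, the split generalized mixed equilibrium problem asks for $\xi_1\in Q_1$ with $\xi_2=D\xi_1\in Q_2$ and
$$F_k(\xi_k,z)+\langle g_k\xi_k,z-\xi_k\rangle+\psi_k(z)-\psi_k(\xi_k)\ge0\quad(z\in Q_k,\ k=1,2).\tag{1.1}$$
When $F_k$, $g_k$ and $\psi_k$ vanish, this is the split feasibility problem (SFP). The hierarchical fixed point problem asks for $\xi\in\bigcap_i\operatorname{Fix}(U_i)$ with
$$\langle\xi-U\xi,\xi-w\rangle\le0\quad\Big(w\in\bigcap_i\operatorname{Fix}(U_i)\Big).\tag{1.2}$$
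Let $\Gamma$ be the set of common solutions of (1.1) and (1.2) that are also fixed by nonexpansive mappings $S_1,\dots,S_M$.

In 2024, Batra et al. [1] gave an inertial viscosity method for finding a point $\varrho\in\Gamma$, with a strong convergence theorem [1, Theorem 3.3]. Their infinite-dimensional test [1, Example 5.2] is posed in $\ell_2$ but starts from $(0.5,0.5,\dots)$ and $(0.8,0.8,\dots)$. The formulas used there are multiples of the identity, so the computation makes sense in each coordinate, although the theorem does not cover it. We ask whether the theorem extends to such starting points when neighbouring coordinates interact.

The method descends from those of Halpern [2], Moudafi [3] and Marino and Xu [4]. In 2007, Suzuki [5] showed that $\omega_n\to0$ and $\sum\omega_n=+\infty$ are the exact conditions on the weights of the averaged Halpern iteration. Optimal residual bounds were later obtained in [6–8]. All these results assume a finite distance from the starting point to a solution.

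Data of infinite energy have been studied in other settings. In 1965, Thomée [9] characterized the maximum-norm stability of linear difference schemes with constant coefficients; see [10] for recent bounds and [11] for infinite chains of agents. Gaussian growth conditions go back to Tychonoff [12], and Davies–Gaffney estimates for reversible Markov chains are proved in [13]. In 2015, Gallay and Slijepčević [14] bounded the energy flux of one-dimensional extended dissipative systems by the square root of time. This is the closest precedent we know for the exponent $1/4$ below.

The model of local computation is due to Linial [15], and locality bounds for strongly convex problems appear in [16, 17]. To our knowledge, neither the exact set of starting points of a nonlinear viscosity method nor the optimal locality of nonexpansive problems has been determined.

**Remark 1.1.** *Let $\omega_n$ be the viscosity weights, $c$ the strong monotonicity constant of the viscosity term, and $\Pi_n=\prod_{k\le n}(1-c\omega_k)$. Items 1)–3) concern banded problems on which the method converges from $\ell_2$.*

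1) The method converges coordinatewise from $x$ to $\varrho$ on all such problems if and only if $\Pi_n^2\sum_{i\le Cn}x(i)^2\to0$ for every $C$ (Theorem 3.3).
2) For problems built from proximity operators and a scalar viscosity term, the exact condition has the additional factor $e^{-i^2/(Cn)}$ in the sum. SFPs already show its necessity (Theorem 4.1).
3) If convergence is required for all weights allowed in [1], then $\ell_2$ cannot be enlarged by a single sequence (Corollary 4.2).
4) For common fixed points of banded mappings, with a solution in the unit cube, we find the optimal order of the maximum-norm residual among all local methods on sequences. For two or more mappings on a planar grid, no local method makes the residual uniformly small (Theorem 5.3).

Section 2 collects the tools. Section 3 recalls the algorithm and proves the main result. Section 4 treats the SFP, and Section 5 gives an explicit example and the bounds for arbitrary local methods.

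## 2. Preliminaries

We write $x(i)$ for the coordinates of $x\in\mathbb R^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. The symbol $\|x\|$ denotes the $\ell_2$ norm, possibly infinite, and $\|x\|_J$ is the norm of the restriction to $J$. Intervals of indices consist of integers.

**Definition 2.1.** *A mapping $T$ has bandwidth $b$ if $(Tx)(i)$ depends only on the $x(k)$ with $|k-i|\le b$.*

A mapping $\ell_2\to\ell_2$ of bandwidth $b$ extends uniquely to a mapping of bandwidth $b$ on $\mathbb R^{\mathbb N}$. We always use this extension.

**Lemma 2.2.** *Let $T$ be $L$-Lipschitz with bandwidth $b$, and let $J^b$ be the set of indices within distance $b$ of $J$. Then $\|Tx-Ty\|_J\le L\|x-y\|_{J^b}$ for all $x,y\in\mathbb R^{\mathbb N}$.*

*Proof.* For finite $J$, replace $x$ and $y$ by zero outside $J^b$. For infinite $J$, take the supremum over finite subsets. □

**Lemma 2.3.** *[18, 19] In Hilbert spaces the following hold.*

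1) The proximity operators are exactly the nonexpansive gradients of convex functions. If $P$ is one, so is $I-P$.
2) If $T$ is nonexpansive, $\delta>0$ and $\delta\|D\|^2\le1$, then $I-\delta D^*(I-T)D$ is nonexpansive. By 1), it is a proximity operator whenever $T$ is.
3) (Minty) If $G:\mathbb R^m\to\mathbb R^m$ is continuous and monotone, $f:\mathbb R^m\to\mathbb R$ is convex and $\eta>0$, then $\eta I+G+\partial f$ is surjective.

The next lemma applies the exponential weight method of Davies and Gaffney (see [13]) to nonlinear mappings. Put $|x|_\epsilon^2=\sum_ie^{-2\epsilon i}x(i)^2$.

**Lemma 2.4.** *There is a constant $C_b$ such that every proximity operator $P$ of bandwidth $b$ satisfies*
$$|Px-Py|_\epsilon\le e^{C_b\epsilon^2}|x-y|_\epsilon\qquad(x,y\in\ell_2,\ 0\le\epsilon\le1).$$

*Proof.* By continuity, assume that $x$ and $y$ are supported in $[1,m-b]$. Then $Px-Py$ is supported in $[1,m]$. Write $P=\nabla f$ and restrict $f$ to $\mathbb R^m$. Mollification preserves convexity, and also the bandwidth and Lipschitz constant of the gradient, so we may assume that $f$ is smooth.

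Averaging the Hessian along the segment from $y$ to $x$ gives $Px-Py=B(x-y)$, where $B$ is symmetric of bandwidth $b$ and $0\le B\le I$. Let $B_k$ retain the entries $(i,i+k)$ of $B$, so that $\|B_k\|\le1$. With $E=\operatorname{diag}(e^{-\epsilon i})$ we have $EBE^{-1}=B+B'+B''$, where
$$B'=\sum_{|k|\le b}\sinh(\epsilon k)B_k,\qquad B''=\sum_{|k|\le b}(\cosh(\epsilon k)-1)B_k.$$
Here $B'$ is skew-symmetric, $\|B'\|=O_b(\epsilon)$ and $\|B''\|=O_b(\epsilon^2)$. For a unit vector $z$ we have $\|Bz\|^2\le1-\|z-Bz\|^2$, and therefore
$$\|(B+B')z\|^2\le1-\|z-Bz\|^2-2\langle z-Bz,B'z\rangle+\|B'z\|^2\le1+2\|B'\|^2.$$
Thus $\|EBE^{-1}\|\le1+O_b(\epsilon^2)$. □

We also need a standard lower bound for random walks.

**Lemma 2.5.** *Let $0<\beta\le1/9$ and $C_1=(5/\beta)\log(8/\beta)$. Let $Y$ be a finite sum of at least $n/2$ independent variables $Y_j\in\{-1,0,1\}$ with $\mathbb P(Y_j=1)=\mathbb P(Y_j=-1)\ge\beta$. Then*
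$$\mathbb P(Y\ge y\sqrt n)\ge e^{-C_1y^2}\qquad(1\le y\le\sqrt n/C_1).$$

*Proof.* A sum $Z$ of $m\ge1$ of the variables has variance $\sigma^2\ge2\beta m$, and $\mathbb EZ^4\le\sigma^2+3\sigma^4\le\sigma^4/\beta$. The Paley–Zygmund inequality for $Z^2$ and symmetry give $\mathbb P(Z\ge\sqrt{\beta m})\ge\beta/8$.

Let $k=\lceil4y^2/\beta\rceil\le5y^2/\beta\le n/2$. Split the variables into $k$ groups of size at least $n/(4k)$. With probability at least $(\beta/8)^k$, every group has sum at least $\sqrt{\beta n/(4k)}$, and then $Y\ge y\sqrt n$. □

**Definition 2.6.** *Let $x\in\mathbb R^{\mathbb N}$ and $b\ge3$. For $i\ge0$, let $a_i$ be the norm of $x$ on the block $(ib,(i+1)b]$. On this block choose an orthonormal basis $f_i,f_i',\dots$ such that $x$ restricts to $a_if_i$. The coordinates of $z\in\mathbb R^{\mathbb N}$ adapted to $x$ are*
$$q=\langle z,f_0\rangle,\qquad s(i)=\langle z,f_i\rangle,\qquad v(i)=\langle z,f_i'\rangle\qquad(i\ge1),$$
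*together with the remaining coefficients. We put $a(J)=(\sum_{i\in J}a_i^2)^{1/2}$.*

The sequence $x$ itself has $q=a_0$, $s(i)=a_i$ and $v=0$.

## 3. Main result

Fix $\gamma,\bar\gamma>0$ and $\nu\in(0,1)$ with $c=\bar\gamma-\gamma\nu\in(0,1)$. Fix also $\tau\in[0,1)$, a summable sequence $\lambda_n\ge0$, and weights $\omega_n,\rho_n\in(0,1)$ with
$$\omega_n\to0,\qquad\sum\omega_n=+\infty,\qquad\limsup\rho_n<1,\qquad\rho_n+\bar\gamma\omega_n\le1.\tag{3.1}$$
The last condition follows from the normalization [1, Eq (3.5)]. Put $\Pi_n=\prod_{k=1}^n(1-c\omega_k)$, which decreases to zero.

A *problem* consists of the following data and parameters, with $H_1=H_2=\ell_2$ and all mappings defined on the whole space.

- $K_{Q_k}=T^{F_k}_{r_n}(I-r_ng_k)$. Here $T_r^{F_k}$ is the firmly nonexpansive resolvent associated with $F_k$, $\psi_k$ and $Q_k$, the mapping $g_k$ is $\alpha$-inverse strongly monotone, and $0<r_n\le2\alpha$.
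- $\delta>0$, $\delta\|D\|^2<1$ and $\varphi_n,\sigma_n\in(0,1)$.
- $U$ is nonexpansive and $U_i^n=(1-\kappa_n^i)I+\kappa_n^iP_{Q_1}(\zeta_n^iI+(1-\zeta_n^i)U_i)$. Here $U_i$ is $\mu_i$-strictly pseudocontractive, $\mu_i\le\zeta_n^i<1$ and $\kappa_n^i\in(0,1)$.
- $K_n=T_{n,M}$ is the K-mapping of [20], given by $T_{n,0}=I$ and $T_{n,j}=\eta_{n,j}S_jT_{n,j-1}+(1-\eta_{n,j})T_{n,j-1}$ with $\eta_{n,j}\in(0,1]$.
- $h$ is a $\nu$-contraction, and $A$ is bounded, linear and self-adjoint with $A\ge\bar\gamma I$.

The problem is *banded* if $K_{Q_1}$, $K_{Q_2}$, $P_{Q_1}$, $D$, $A$, $h$, $U$, $U_i$ and $S_j$ have a common bandwidth independent of $n$. The method of [1] can then be started anywhere in $\mathbb R^{\mathbb N}$.

**Algorithm 3.1.** *[1] Given $\chi_0$ and $\chi_1$, choose $\tau_n\in[0,\tau]$ with $\|\tau_n(\chi_n-\chi_{n-1})\|\le\lambda_n$ and set*
$$\begin{cases}w_n=\chi_n+\tau_n(\chi_n-\chi_{n-1}),\qquad y_n=K_{Q_1}w_n,\\ u_n=y_n-\delta D^*(I-K_{Q_2})Dy_n,\\ t_n=(1-\varphi_n)u_n+\varphi_n[\sigma_nUu_n+(1-\sigma_n)U_N^n\cdots U_1^nu_n],\\ \chi_{n+1}=\omega_n\gamma h(K_n\chi_n)+\rho_n\chi_n+[(1-\rho_n)I-\omega_nA]K_nt_n.\end{cases}\tag{3.2}$$

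Call a problem *convergent* if $\Gamma\ne\emptyset$ and all runs started in $\ell_2$ converge in norm to the point $\varrho=P_\Gamma(I+\gamma h-A)\varrho$. This is the conclusion of [1, Theorem 3.3], which is stated under further conditions, including $\|t_n-u_n\|/(\sigma_n\varphi_n)\to0$. Our proofs do not use that theorem.

A sequence $x$ is *admissible* for a class of banded problems if, on every convergent problem of the class, every run with $\chi_1=x$ converges coordinatewise to $\varrho$.

Let $\Phi_n$ be the mapping $\chi_n\mapsto\chi_{n+1}$ with $\tau_n=0$, and put $\Psi_n=\Phi_n\cdots\Phi_1$.

**Lemma 3.2.** *For a banded problem there are constants $b_0,C_0$ such that $\Psi_n$ has bandwidth $b_0n$ and Lipschitz constant $C_0\Pi_n$. Moreover, every run satisfies $\|\chi_{n+1}-\Psi_n\chi_1\|\to0$.*

*Proof.* The mappings $K_{Q_k}$, $U_i^n$ and $K_n$ are nonexpansive. By Lemma 2.3, so is $w_n\mapsto K_nt_n$. For large $n$,
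$$\|(1-\rho_n)I-\omega_nA\|\le1-\rho_n-\bar\gamma\omega_n,$$
so $\Phi_n$ is $(1-c\omega_n)$-Lipschitz. Hence $\Phi_n\cdots\Phi_{k+1}$ is $C_0\Pi_n/\Pi_k$-Lipschitz for all $0\le k\le n$ and some $C_0$. The $\Phi_n$ have a common bandwidth $b_0$.

Finally, $\|\chi_{k+1}-\Phi_k\chi_k\|\le(1+\|A\|)\lambda_k$. By Lemma 2.2,
$$\|\chi_{n+1}-\Psi_n\chi_1\|\le C_0(1+\|A\|)\sum_{k\le n}\lambda_k\Pi_n/\Pi_k,$$
which tends to zero by dominated convergence. □

**Theorem 3.3.** *Assume (3.1). A sequence $x\in\mathbb R^{\mathbb N}$ is admissible for the class of all banded problems if and only if*
$$\lim_{n\to+\infty}\Pi_n\|x\|_{[1,Cn]}=0\quad\text{for every }C\ge1.\tag{3.3}$$
*If (3.3) fails, there is a convergent banded problem with $t_n=u_n$ for all $n$ on which no run with $\chi_1=x$ converges coordinatewise to $\varrho$.*

*Proof.* By Lemma 3.2, it suffices to study $\Psi_nx$.

**Claim 1:** Condition (3.3) is sufficient.

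Lemmas 2.2 and 3.2 give $|(\Psi_nx-\Psi_n0)(i)|\le C_0\Pi_n\|x\|_{[1,i+b_0n]}\to0$, and $\Psi_n0\to\varrho$.

For the converse, we build a mapping that carries the energy of $x$ into one coordinate. Use the coordinates of Definition 2.6, with $b$ and numbers $\theta_i\in[0,1]$ to be chosen. Let $S$ act by
$$q\mapsto\sqrt{q^2+v(1)^2},\qquad v(i)\mapsto\sqrt{v(i+1)^2+\theta_i^2s(i)^2},\qquad s(i)\mapsto\sqrt{1-\theta_i^2}\,s(i),\tag{3.4}$$
and leave the other coefficients unchanged. Since the Euclidean norm is 1-Lipschitz, adding the squared differences shows that $S$ is nonexpansive. It is positively homogeneous and has bandwidth $2b$.

Take $Q_k=\ell_2$, $F_k=g_k=\psi_k=0$, $D=U=U_i=I$, $A=\bar\gamma I$ and $h=\nu I$. Take $M=1$, $S_1=S$ and $\eta_{n,1}=1$. Then $t_n=u_n$, $\varrho=0$ and $\Phi_n=\rho_nI+(1-\rho_n-c\omega_n)S$. The problem is convergent by Lemma 3.2, because $\Psi_n0=0$. Homogeneity gives $\Psi_nx=\Pi_nz_n$, where
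$$z_0=x,\qquad z_j=(1-\beta_j)z_{j-1}+\beta_jSz_{j-1},\qquad\beta_j=1-\frac{\rho_j}{1-c\omega_j}\in[0,1].\tag{3.5}$$
The coordinates $q_j,s_j(i),v_j(i)$ of $z_j$ are nonnegative. Put $\beta=\frac12\liminf\beta_j>0$.

**Claim 2:** Let $n$ be large in terms of the weights, $L=\lfloor\beta n/16\rfloor$ and $J\subset[1,L]$. If $\theta_i=n^{-1/2}$ on $J$, then $q_n\ge\beta a(J)/8$, whatever the other $\theta_i$ are.

For $i\in J$ and $j\le n$ we have $s_j(i)\ge(1-1/n)^{n/2}a_i\ge a_i/2$. Put $V_i=a(J\cap[i,L])/(2\sqrt n)$. Then $V_{L+1}=0$, and $\theta_i^2s_j(i)^2\ge V_i^2-V_{i+1}^2$ for $i\le L$.

Let $X_j$ be a sum of independent Bernoulli variables with means $\beta_1,\dots,\beta_j$, and put $p_j(i)=\mathbb P(X_j>L-i)$. For $i\le L$,
$$p_0(i)=0,\qquad p_j(i)=(1-\beta_j)p_{j-1}(i)+\beta_jp_{j-1}(i+1).$$
Since $p^2V_{i+1}^2+V_i^2-V_{i+1}^2\ge p^2V_i^2$ for $p\in[0,1]$, induction on $j$ gives
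$$v_j(i)\ge p_j(i)V_i\qquad(j\le n,\ i\le L+1).$$

For $n$ large and $j\ge n/2$, we have $\mathbb EX_j\ge\beta n/8\ge\max\{2L,8\}$ and $\operatorname{Var}X_j\le\mathbb EX_j$. Chebyshev's inequality yields $p_j(1)\ge1/2$. The triangle inequality in $\mathbb R^2$ gives
$$q_j^2\ge q_{j-1}^2+\beta_j^2v_{j-1}(1)^2.\tag{3.6}$$
Summing over $n/2+1\le j\le n$, we get $q_n^2\ge(n/4)\beta^2(V_1/2)^2=\beta^2a(J)^2/64$.

**Claim 3:** Condition (3.3) is necessary.

Suppose that $\Pi_n\|x\|_{[1,Cn]}\ge2\varepsilon>0$ for infinitely many $n$. Take $b\ge16C/\beta$, so that the blocks $0,\dots,\lfloor\beta n/16\rfloor$ cover $[1,Cn]$. Since $\Pi_n\to0$, we can choose large $n_1<n_2<\cdots$ among these $n$ with
$$\Pi_{n_k}a([0,L_{k-1}])\le\varepsilon,\qquad\text{where }L_0=0,\quad L_k=\lfloor\beta n_k/16\rfloor.$$
The sets $J_k=(L_{k-1},L_k]$ are disjoint, and $\Pi_{n_k}a(J_k)\ge\varepsilon$. Put $\theta_i=n_k^{-1/2}$ on $J_k$. By Claim 2, $\langle\Psi_{n_k}x,f_0\rangle\ge\beta\varepsilon/8$ for every $k$. As $f_0$ has finite support, $\Psi_nx$ does not converge coordinatewise to $0$. □

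**Corollary 3.4.** *A nonzero constant sequence is admissible for all banded problems if and only if $\sqrt n\,\Pi_n\to0$. In that case every bounded sequence is admissible. If $\omega_n=a/n+O(n^{-2})$, the condition is $ca>1/2$.*

*Proof.* Apply Theorem 3.3. For the last statement, $n^{ca}\Pi_n$ has a finite positive limit. □

## 4. Application to split feasibility problems in signal processing

The signal recovery experiment of [1, Section 4] is an SFP in which $A$ and $h$ are multiples of the identity. We consider the banded analogue.

Call a banded problem *proximal* if $F_k=g_k=0$, the mappings $U$, $U_i$ and $S_j$ are proximity operators, $A=\bar\gamma I$, and $h(x)=\nu x+h_0$ with $h_0\in\ell_2$. Then $K_{Q_k}$ is also a proximity operator. This class allows finite convolution filters, coordinatewise constraints and soft thresholding. It does not include the dense matrices or the $\ell_1$-ball projection used in [1].

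For $C\ge1$ put
$$[x]_{n,C}=\Big(\sum_{i\le Cn}e^{-i^2/(Cn)}x(i)^2\Big)^{1/2}.$$

**Theorem 4.1.** *Assume (3.1). A sequence $x\in\mathbb R^{\mathbb N}$ is admissible for the class of proximal problems if and only if*
$$\lim_{n\to+\infty}\Pi_n[x]_{n,C}=0\quad\text{for every }C\ge1.\tag{4.1}$$
*If (4.1) fails, there is a convergent proximal SFP, with $U=U_i=S_j=I$ and $t_n=u_n$, on which no run with $\chi_1=x$ converges coordinatewise to $\varrho$.*

*Proof.* Again it suffices to study $\Psi_nx$.

**Claim 1:** Condition (4.1) is sufficient.

By Lemma 2.3, the mappings $K_n$ and $w_n\mapsto K_nt_n$ are formed by composition and convex combination from a fixed number of proximity operators of fixed bandwidth. Lemma 2.4 and (3.1) therefore give a constant $C_2\ge b_0+1$ with
$$|\Psi_ny-\Psi_ny'|_\epsilon\le\Pi_ne^{C_2n\epsilon^2}|y-y'|_\epsilon\qquad(y,y'\in\ell_2,\ 0\le\epsilon\le1).$$

Fix $i$ and let $n\ge i$. Then $(\Psi_nx)(i)$ depends only on the restriction of $x$ to $[1,C_2n]$. Split this interval into the pieces $J_k=(k\sqrt n,(k+1)\sqrt n]\cap[1,C_2n]$, for $0\le k<C_2\sqrt n$. Starting from $0$, insert the pieces of $x$ one at a time, using $\epsilon=k/(2C_2\sqrt n)$ for $J_k$. We obtain
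$$|(\Psi_nx-\Psi_n0)(i)|\le e^i\,\Pi_n\sum_ke^{-k^2/(4C_2)}\|x\|_{J_k}.$$
For $l\in J_k$ we have $l^2/n\le2k^2+2$. By the Cauchy–Schwarz inequality, the sum is at most a constant times $[x]_{n,8C_2}$. This proves the claim.

For the converse, use the coordinates of Definition 2.6, with $b$ and $\theta_i,\theta_i'\in[0,1]$ to be chosen. Identify $\mathbb R^3$ isometrically with the symmetric $2\times2$ matrices under the Frobenius norm. Let block $0$ and block $i\ge1$ of $Dz$ be, respectively,
$$\begin{pmatrix}2q&v(1)\\v(1)&0\end{pmatrix}\qquad\text{and}\qquad\big(v(i+1)-v(i),\ \theta_is(i)-\theta_i'v(i)\big),$$
padded with zeros. Then $D$ is banded and $\|D\|^2\le8$.

Let $Q_2$ be the product of the positive semidefinite cone in block $0$ and $\{0\}\times(-\infty,0]$ in each other block, padded in the same way. Take $Q_1=\ell_2$, $\psi_k=0$, $U=U_i=S_j=I$, $h_0=0$ and $\delta=1/9$. Then $t_n=u_n$ is the CQ step [21], $\varrho=0$, and the problem is convergent as before.

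Put $R=\sqrt{q^2+v(1)^2}$ and $g=R-q$. The matrix above has eigenvalues $q\pm R$, so
$$f(z):=\tfrac12\operatorname{dist}(Dz,Q_2)^2=\tfrac12g^2+\tfrac12\sum_{i\ge1}(v(i+1)-v(i))^2+\tfrac12\sum_{i\ge1}m(i)^2,$$
where $m(i)=(\theta_is(i)-\theta_i'v(i))_+$. Since $\nabla f$ is positively homogeneous, $\Psi_nx=\Pi_nz_n$ with
$$z_0=x,\qquad z_j=z_{j-1}-\beta_j\nabla f(z_{j-1}),\qquad\beta_j=\frac{1-\rho_j-\bar\gamma\omega_j}{9(1-c\omega_j)}\in[0,1/9].$$

Put $\phi=gv(1)/R$, with quotients by $R$ read as zero if $R=0$. Let $\Delta v(i)=v(i+1)-2v(i)+v(i-1)$, with $v(0)=v(1)$. Step $j$ is
$$\begin{aligned}q&\mapsto q+\beta_jg^2/R,\\ s(i)&\mapsto s(i)-\beta_j\theta_im(i),\\ v(i)&\mapsto v(i)+\beta_j\big[\Delta v(i)+\theta_i'm(i)-\phi\mathbf 1_{i=1}\big].\end{aligned}\tag{4.2}$$
When the variables are nonnegative, $0\le\phi\le v(1)$ and $m(i)\le\theta_is(i)$. Hence they stay nonnegative, and $q_j$ is nondecreasing. Put $\beta=\frac12\liminf\beta_j>0$ and take $C_1$ from Lemma 2.5.

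**Claim 2:** For every $n$,
$$\sum_{j=1}^n\beta_j\big(v_{j-1}(1)+\sqrt n\,\phi_{j-1}\big)\le38n^{3/4}q_n.\tag{4.3}$$

Write $v=v(1)$ and $\lambda=n^{-1/4}$, and note that $g(R+q)=v^2$. If $v\le\lambda q$, then $\phi\le\lambda^3q$. If $v>\lambda q$, then $R\le2v/\lambda$ and $g\ge\lambda v/4$, so $v\le32\lambda^{-3}g^2/R$ and $\phi\le4\lambda^{-1}g^2/R$. In both cases
$$v+\sqrt n\,\phi\le2n^{-1/4}q+36n^{3/4}g^2/R.$$
Multiply by $\beta_j$, sum, and use the first line of (4.2).

**Claim 3:** Let $n$ be large in terms of the weights, and let $0\le k\le\sqrt n/C_1-2$. Let $J\subset[1,(k+1)\sqrt n]$ satisfy $a(J)>0$. If
$$\theta_i=n^{-1/2},\qquad\theta_i'=n^{-1/4}a_i/a(J)\qquad(i\in J),\tag{4.4}$$
then $q_n\ge(\beta/1216)\,e^{-C_1(k+2)^2}a(J)$, whatever the other coefficients are.

Put $\mu(i)=\theta_i\theta_i'a_i/4$ on $J$ and $\mu=0$ elsewhere, so that $\sum\mu(i)=n^{-3/4}a(J)/4$. Define a comparison sequence by $\underline v_0=0$ and
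$$\underline v_j(i)=\underline v_{j-1}(i)+\beta_j\big[\Delta\underline v_{j-1}(i)+\mu(i)-\phi_{j-1}\mathbf 1_{i=1}\big],\tag{4.5}$$
where $\phi_{j-1}$ comes from the actual run.

We first bound $\underline v$ from above. Let $Y_j\in\{-1,0,1\}$ be independent with $\mathbb P(Y_j=1)=\mathbb P(Y_j=-1)=\beta_j$. For $i\in\mathbb Z$ and $j\le n$ put
$$E_j(i)=\tfrac12\big(\mathbb E|i+Y_1+\dots+Y_j|-|i|\big)\le\tfrac12\sqrt n.$$
This even function satisfies $E_j=E_{j-1}+\beta_j(\Delta E_{j-1}+\mathbf 1_{i=0})$, with the second difference taken on $\mathbb Z$. Hence $\sum_l\mu(l)[E_j(i-l)+E_j(i+l-1)]$ solves (4.5) with $\phi=0$. As $I+\beta_j\Delta$ preserves order and $\phi\ge0$, we get $\underline v_j\le\sqrt n\sum_l\mu(l)$. Thus
$$\theta_i'\underline v_j(i)\le\theta_ia_i/4\qquad(i\in J,\ j\le n).\tag{4.6}$$

Next we show by induction that $d_j=v_j-\underline v_j\ge0$ for $j\le n$. On $J$ we have $s_j(i)\ge(1-1/(9n))^na_i\ge a_i/2$. If $d_j\ge0$, then (4.6) gives $\theta_i'm_j(i)\ge\mu(i)-d_j(i)$ on $J$, and this inequality is trivial off $J$. Therefore
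$$d_{j+1}\ge d_j+\beta_{j+1}(\Delta d_j-d_j)\ge0.$$

Finally, we test (4.5) against $Z_j(i)=\mathbb E(Y_{j+1}+\dots+Y_n-i+1)_+$. On $\mathbb Z$ we have $Z_{j-1}=Z_j+\beta_j\Delta Z_j$ and $0\le Z_j(0)-Z_j(1)\le1$. On $\mathbb N$, the function $Z_j$ has finite support, $0\le Z_j\le\sqrt n$, and $Z_n=0$. Summation by parts over $i\ge1$ gives
$$\langle Z_j,\underline v_j\rangle-\langle Z_{j-1},\underline v_{j-1}\rangle=\beta_j\big[\langle Z_j,\mu\rangle-(Z_j(0)-Z_j(1))\underline v_{j-1}(1)-Z_j(1)\phi_{j-1}\big].$$
The left sides sum to zero over $1\le j\le n$. Using $\underline v\le v$ and (4.3), we obtain
$$\sum_{j=1}^n\beta_j\langle Z_j,\mu\rangle\le38n^{3/4}q_n.$$
For $n/4<j\le n/2$ and $i\in J$, Lemma 2.5 with $y=k+2$ gives $Z_j(i)\ge\sqrt n\,e^{-C_1(k+2)^2}$. There are at least $n/8$ such $j$, each with $\beta_j\ge\beta$. So the left side is at least $(\beta/32)n^{3/4}e^{-C_1(k+2)^2}a(J)$, which proves the claim.

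**Claim 4:** Condition (4.1) is necessary.

Suppose that $\Pi_n[x]_{n,C}\ge2\varepsilon>0$ for infinitely many $n$. Take $b\ge2CC_1$. Then $b^2/C\ge4C_1+1$, and so
$$[x]_{n,C}^2\le\sum_{0\le i\le n/(2C_1)}e^{-(4C_1+1)i^2/n}a_i^2.$$

We assign the coefficients in stages. Suppose that those assigned so far have indices at most $L$. Choose a new large $n$ as above with $\Pi_na([0,L])\le\varepsilon$, and put
$$J_k=(L,n/(2C_1)]\cap(k\sqrt n,(k+1)\sqrt n]\qquad(k\ge0).$$
Then $\Pi_n^2\sum_ke^{-(4C_1+1)k^2}a(J_k)^2\ge3\varepsilon^2$. Since $\sum_ke^{-k^2}<3$, some $k$ satisfies $\Pi_na(J_k)\ge\varepsilon e^{2C_1k^2}$. This $J_k$ is nonempty, so $k<\sqrt n/(2C_1)\le\sqrt n/C_1-2$. Use (4.4) on $J_k$.

Repeat this indefinitely, and set all unassigned coefficients to zero. Since $(k+2)^2\le2k^2+8$, Claim 3 gives
$$\langle\Psi_nx,f_0\rangle=\Pi_nq_n\ge\beta\varepsilon e^{-8C_1}/1216$$
for each chosen $n$. □

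**Corollary 4.2.**

1) *A nonzero constant sequence is admissible for proximal problems if and only if $n^{1/4}\Pi_n\to0$. If $\omega_n=a/n+O(n^{-2})$, this means $ca>1/4$.*
2) *For every $x\notin\ell_2$ there are weights satisfying (3.1), with $\rho_n=1/2$, for which $x$ is not admissible even for proximal SFPs.*

*Proof.* For a nonzero constant sequence, $[x]_{n,C}$ has order $n^{1/4}$. This gives 1).

If $x\notin\ell_2$, choose $n_1<n_2<\cdots$ with $[x]_{n_k,1}\ge k$. With $\omega=1/(2+2\bar\gamma)$, set $\omega_{n_k}=\omega/k$, and set $\omega_n=\omega2^{-n}$ for all other $n$. Then (3.1) holds and $\Pi_{n_k}\ge1/(2k+2)$, so (4.1) fails. □

## 5. Examples and comparison with all local methods

The general construction simplifies for the starting points used in [1].

**Example 5.1.** In the problem from the proof of Theorem 3.3, take $\gamma=\bar\gamma=1$ and $\nu=1/2$, and replace (3.4) by
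$$Sx=\Big(\sqrt{x(1)^2+x(2)^2},\ x(3),\ x(4),\dots\Big).$$
Start from $\chi_0=(0.5,0.5,\dots)$ and $\chi_1=(0.8,0.8,\dots)$. Successive differences have nonzero constant tails, so $\tau_n=0$. By (3.5), $\chi_{n+1}=\Pi_n(q_n,0.8,0.8,\dots)$ with
$$q_n=q_{n-1}+\beta_n\Big(\sqrt{q_{n-1}^2+0.64}-q_{n-1}\Big).$$
As in (3.6), $q_n\to+\infty$. Hence $q_n^2-q_{n-1}^2=0.64\beta_n+o(1)$.

- The weights of [1, Example 5.2] are $\omega_n=1/(700n+4)$ and $\rho_n=(n+1)/(2000(n+5))$. With them, $\chi_n(1)$ grows like $n^{1/2-1/1400}$.
- The weights of [1, Example 5.1] are $\omega_n=1/(n+200)$ and $\rho_n=(n+1)/(2(n+50))$, for which $ca=1/2$. With them, $\chi_n$ converges uniformly to $(p,0,0,\dots)$ for some $p>0$. This point lies in $\Gamma$ but differs from $\varrho=0$.

By Corollary 3.4, larger weights remove both failures. We now show that an obstacle remains for every local method if the solution is only known to be bounded, or if the error bound must be independent of its $\ell_2$ norm.

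**Definition 5.2.** *Fix $b\ge2$, and give $V=\mathbb N^d$ the maximum distance. An $M$-system is a family of mappings $S_1,\dots,S_M$ on $\mathbb R^V$ of bandwidth $b$ that satisfy $\|S_jx-S_jy\|\le\|x-y\|$ and have a common fixed point in $[-1,1]^V$.*

*A method of radius $n$ assigns a point $z\in\mathbb R^V$ to each system, so that $z(i)$ depends only on $i$ and on the functions $x\mapsto(S_jx)(k)$ with $|k-i|\le n$. We put*
$$\mathcal E_d(M,n)=\inf_{\text{methods}}\ \sup_{\text{systems}}\ \max_j\|z-S_jz\|_\infty.$$

As in [15], local computation is unrestricted. For instance, apply Algorithm 3.1 to the $S_j$ alone, with a fixed start, $\tau_n=0$ and scalar $A$ and $h$. Its first $k$ steps form a method of radius $kMb$.

**Theorem 5.3.** *For $n\ge1$ the following hold, with constants depending only on $b$.*

1) $\mathcal E_1(1,n)\asymp1/n$.
2) $\mathcal E_1(M,n)\asymp\min\{1,(M/n)^{1/3}\}$ *for $M\ge2$.*
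3) $\mathcal E_2(M,n)\ge1/4$ *for $M\ge2$.*

*The lower bounds hold already for systems on $\ell_2$ with a finitely supported common fixed point.*

*Proof.* Each lower bound uses two systems indexed by a sign $\varsigma=\pm1$. Coordinates that are not mentioned are mapped to zero.

**Claim 1:** The lower bounds in 1) and 2) hold.

For $M=1$, let $(Sx)(i)=x(i+1)$ for $i\le n+1$, and $(Sx)(n+2)=\varsigma$. A residual at most $\varepsilon$ implies $|z(1)-\varsigma|\le(n+2)\varepsilon$. A method of radius $n$ returns the same $z(1)$ for both signs, so $\varepsilon\ge1/(n+2)$.

For $M\ge2$, put $\ell=\lceil(4n/M)^{1/3}\rceil$ and $L=(M-1)\ell^3\ge2n$. Call $1,1+\ell,\dots,L+1-\ell$ the test sites, and give $\ell^2$ of them to each $j=2,\dots,M$. Let $\mu_j(i)=\ell^{-2}$ at the sites given to $j$ and $\mu_j(i)=0$ elsewhere, so that $\mu_1=0$. Put $\alpha_j(i)=1-\sum_{k>i}\mu_j(k)\in[0,1]$.

For $i\le L$, write $v(i)=x(2i-1)$ and $q(i)=x(2i)$, and read $v(L+1)$ as the constant $\varsigma$. Define $S_j$ by
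$$v(i)\mapsto(1-\alpha_j(i))v(i)+\alpha_j(i)v(i+1),\qquad q(i)\mapsto\sqrt{\mu_j(i)}\,(1-|v(i)|).$$
Convexity of the square and the identity $1-\alpha_j(i)+\alpha_j(i-1)+\mu_j(i)=1$ show that $S_j$ is nonexpansive. It has bandwidth 2, and $v=\varsigma$, $q=0$ is a common fixed point.

Suppose that all residuals at a point are at most $1/(4\ell)$. From $S_1$ we get $|q(i)|\le1/(4\ell)$ and $|v(i)-v(i+1)|\le1/(4\ell)$. The other mappings then force $|v(i)|\ge1/2$ at each test site. Since $v$ changes by at most $1/4$ over $\ell$ steps, backward induction from $L+1$ gives $\varsigma v(1)\ge1/2$.

The two systems differ only at the index $2L-1>n+1$. Hence $\mathcal E_1(M,n)\ge1/(4\ell)$.

**Claim 2:** Statement 3) holds.

Let $L=n+2$. For $i,k\le L$, write $q(k)=x(1,k)$ and $v(i,k)=x(i+1,k)$, and read $v(L+1,k)$ and $v(i,L+1)$ as $\varsigma$. Define
$$\begin{aligned}S_1:&\quad v(i,k)\mapsto v(i,k+1),\qquad q(k)\mapsto0,\\ S_2:&\quad v(i,k)\mapsto v(i+1,k),\qquad q(k)\mapsto1-|v(1,k)|,\end{aligned}$$
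and let any further mappings be the identity. These mappings are nonexpansive and fix the point $v=\varsigma$, $q=0$.

Residuals at most $1/4$ imply $|v(1,k)|\ge1/2$ and $|v(1,k)-v(1,k+1)|\le1/4$, so $\varsigma v(1,1)\ge1/2$. But the two systems coincide within distance $n$ of this coordinate.

We turn to the upper bounds, with $d=1$. Put $G_j=I-S_j$ and $\Lambda=1+\sqrt{2b+1}$. By Lemma 2.2,
$$|(G_jx-G_jy)(i)|\le\Lambda\max_{|k-i|\le b}|x(k)-y(k)|.\tag{5.1}$$
The output $z=0$ therefore has residual at most $\Lambda$. So, with $m=\lfloor n/2\rfloor$, we may assume that $m/M$ is large in terms of $b$.

Let $J$ be an interval of $m$ indices, and let $x,x'\in[-1,1]^{\mathbb N}$ satisfy $G_jx=G_jx'=0$ on $J$ for all $j$. An *$\varepsilon$-joining* of $x$ and $x'$ is a sequence $z$ such that:

- $z=x$ on the first $b$ indices of $J$ and to their left;
- $z=x'$ on the last $b$ indices of $J$ and to their right;
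- $|G_jz|\le\varepsilon$ on $J$ for all $j$.

**Claim 3:** If $\varepsilon$-joinings always exist, then $\mathcal E_1(M,n)\le\varepsilon$.

Put $J_k=(km,(k+1)m]$ for $k\ge0$, and $J_{-1}=\emptyset$. Using only the data on $J_{k-1}\cup J_k$, choose $x_k\in[-1,1]^{\mathbb N}$ with all $G_jx_k=0$ there. The common fixed point shows that this is possible.

Using only $x_k$, $x_{k+1}$ and the data on $J_k$, choose an $\varepsilon$-joining $z_k$ of these two sequences on $J_k$. Output $z=z_k$ on $J_k$. Then $z=z_k$ on $J_k^b$, so the residual is at most $\varepsilon$. The radius is at most $2m\le n$.

From now on, relabel the indices so that $J=[1,m]$.

**Claim 4:** Joinings exist with $\varepsilon=O((M/m)^{1/3})$.

We combine a local form of Bruck's approximate affinity of nonexpansive mappings [22] with the shifting technique of [23]. Put $y_\theta=(1-\theta)x+\theta x'$ for $\theta\in[0,1]$. By Lemma 2.2,
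$$\begin{aligned}\|G_jy_\theta\|_J^2&=(1-\theta)\|S_jy_\theta-x\|_J^2+\theta\|S_jy_\theta-x'\|_J^2-\theta(1-\theta)\|x-x'\|_J^2\\&\le\theta(1-\theta)\|x-x'\|_{J^b\setminus J}^2\le2b.\end{aligned}\tag{5.2}$$

Let $\ell=\lceil(m/M)^{1/3}\rceil$ and $\theta(k)=\min\{1,k_+/\ell\}$. There are at least $m/2$ integers $s\in[b,m-b-\ell]$. By (5.2), one of them satisfies
$$\sum_{j=1}^M\sum_{0<k<\ell}|(G_jy_{k/\ell})(s+k)|^2\le4bM\ell/m.$$
Put $z(i)=y_{\theta(i-s)}(i)$. Within distance $b$ of $i$, this sequence differs from $y_{\theta(i-s)}$ by at most $2b/\ell$. So (5.1) gives, on $J$,
$$|G_jz|\le\sqrt{4bM\ell/m}+2b\Lambda/\ell=O((M/m)^{1/3}).$$

**Claim 5:** For $M=1$, joinings exist with $\varepsilon=O(1/m)$.

We average as in the transportation formula of [24]. We then add a sign term, which produces compact support as in Brezis [25].

Write $G=I-S$. For each of the at least $m/4$ integers $s\in[m/3,2m/3]$, let $x^s$ equal $x$ up to $s$ and $x'$ afterwards. On $J$, the sequence $Gx^s$ vanishes outside $(s-b,s+b]$ and is bounded by $2\Lambda$. Let $\bar z$ and $\bar g$ be the averages of $x^s$ and $Gx^s$. Then $|\bar g|\le16b\Lambda/m$ on $J$.

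Put $\varepsilon=K/m$, with $K\ge32b\Lambda$ to be fixed. If $u$ is supported in $J$ and $z=\bar z+u$, monotonicity of $G$ gives
$$\langle Gz,z-x^s\rangle\ge\langle Gx^s,z-x^s\rangle\ge\langle Gx^s,u\rangle-8b\Lambda.$$
Averaging over $s$, we obtain
$$\langle Gz,u\rangle\ge-\tfrac\varepsilon2\|u\|_1-8b\Lambda.\tag{5.3}$$

By Lemma 2.3, the inclusion $0\in\eta u+G(\bar z+u)|_J+\varepsilon\partial\|u\|_1$ has a solution in $\mathbb R^J$ for each $\eta>0$. By (5.3), it satisfies $\|u\|_1\le16b\Lambda/\varepsilon$. A cluster point as $\eta\to0$ gives $z=\bar z+u$ with the same bound on $u$ and
$$|Gz|\le\varepsilon\text{ on }J,\qquad(Gz)(i)=-\varepsilon\operatorname{sign}u(i)\text{ whenever }u(i)\ne0.$$

It remains to show that $u$ vanishes near the ends of $J$. Put $N_k=\sum_{i=1}^k|u(i)|$, and suppose that $N_k>0$ and $k+b\le m/3$. Then $z-x=u$ up to $k+b$, and $Sz-Sx=u-Gz$ on $[1,k]$. Lemma 2.2 gives
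$$\|u\|_{[1,k]}^2+2\varepsilon N_k+\varepsilon^2\le\|u\|_{[1,k+b]}^2,$$
and hence $N_{k+b}-N_k\ge\sqrt{2\varepsilon N_k+\varepsilon^2}$. For $R_k=\sqrt{1+2N_k/\varepsilon}$ this yields $R_{k+b}^2\ge R_k^2+2R_k$, so $R_{k+b}\ge R_k+1/2$.

If $N_b>0$, we may iterate up to the index $b\lfloor m/(3b)\rfloor$ and obtain
$$\Big(\frac m{12b}\Big)^2\le1+\frac{2\|u\|_1}\varepsilon\le1+\frac{32b\Lambda m^2}{K^2}.$$
This is false when $K$ and $m$ are large in terms of $b$. Thus $u$ vanishes on the first $b$ indices of $J$. The same argument with $x'$ applies at the other end, so $z$ is an $\varepsilon$-joining. □

## 6. Conclusions

For banded problems that converge from $\ell_2$, we have found exactly the starting sequences to which the convergence of the method in [1] extends. With weights $a/n+O(n^{-2})$, nonzero constant sequences require $ca>1/2$ in general and $ca>1/4$ for proximal problems. The inertial term affects neither threshold.

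For bounded common fixed points of $M\ge2$ banded mappings on sequences, the best maximum-norm residual of a method of radius $n$ has order $\min\{1,(M/n)^{1/3}\}$. On a planar grid it stays bounded away from zero. We have not treated operators that are not banded, nor determined the optimal rate for a single mapping on a planar grid.
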